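# Prime numbers and the convex hull of equal-split flows along a path

Claude

*Autonomous unpublished manuscript*

## Abstract

A router running the OSPF protocol divides its traffic equally among the outgoing arcs that it uses. Parmar, Ahmed and Sokol derived cutting planes for this rule at one node, at two nodes, and along a path. We ask how large a linear program must be to describe the convex hull of their path system exactly, with auxiliary variables allowed. The answer depends on the number $\pi(\Delta)$ of primes not exceeding the out-degree $\Delta$. For fixed $\Delta\ge3$ and a path of $P$ nodes with a single source, the minimum number of inequalities lies between $P^{\pi(\Delta)-1-o(1)}$ and $O(P^{\pi(\Delta)+1})$. The lower bound is unconditional. A polynomial formulation exists whenever the out-degree and the number of sources are both bounded. If either is unbounded, the worst-case size is superpolynomial and linear optimization with binary-encoded data is NP-hard.

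## 1 Introduction

In a network running Open Shortest Path First (OSPF), the operator chooses link weights, and the weights decide which arcs each router uses for each destination. The router then sends the same amount of flow on each of these arcs. An integer program for choosing the weights therefore has binary variables for the arcs in use and constraints that equalize their flows. A standard way to strengthen such a program is to study the convex hulls of its subsystems.

Fortz and Thorup [7] showed that weight setting is NP-hard, and Chiesa, Kindler and Schapira [6] proved strong inapproximability results for it. These results concern capacitated networks of general shape. Parmar, Ahmed and Sokol [14] studied the splitting constraints polyhedrally. They gave facets for a single node and valid inequalities for two nodes and for a path, which they call the multiple node system. They observed that their path inequalities weaken as the path grows, and used only paths of length at most two in their computations. He, Liu and Tawarmalani [11] developed convexification methods for ratios of affine functions of binary variables. The flows at one node are such ratios, whereas the flows along a path involve long products of them. We know of no earlier result on the convex hull of the path system.

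We ask whether a whole path can be convexified at once, and at what cost. With one source and fixed out-degree $\Delta\ge 3$, we show that the cost is polynomial in the length of the path, and that the degree of the polynomial is within one of the number of primes up to $\Delta$. For example, the degree lies between 5 and 7 for $\Delta=16$, and between 17 and 19 for $\Delta=64$.

Primes enter the upper bound because each flow is the reciprocal of a product of integers at most $\Delta$. The main contribution is to show that no formulation can avoid them. A path offers only independent local choices, yet we construct faces of its hull on which long blocks of nodes act in unison. These blocks store data in the prime factorization of the flow. We feed them a hard system of equations, built with ideas of Behrend [5] and of Frankl and Wilson [8].

Section 2 defines the system, and Section 3 gives the formulation. Section 4 proves the lower bound. Section 5 treats paths with many sources or large out-degree, and Section 6 concludes. Two proofs are deferred to the Appendix.

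## 2 The multiple node system

The nodes are $1,\dots,P$. Node $p$ has $n_p\ge1$ outgoing arcs and receives an exogenous supply $b_p\ge0$. It is a *source* if $b_p>0$. For $p<P$, the first arc of node $p$ enters node $p+1$. All other arcs leave the system.

**Variables:**

- $x_{pi}\in\{0,1\}$ indicates whether node $p$ uses its $i$-th arc.
- $f_{pi}\ge0$ is the flow on that arc.
- $d_p\ge0$ is the common flow on the used arcs of node $p$.

**Constraints:** The inflow of node $p$ is $F_p=b_p+f_{p-1,1}$, where $f_{0,1}=0$. For all $p$ and $i$,

$$\sum_{i'} f_{pi'}=F_p,\qquad f_{pi}\le F_px_{pi},\qquad f_{pi}\le d_p\le f_{pi}+F_p(1-x_{pi}). \tag{1}$$

For $P=1$ and $P=2$ these are the single node and two node systems of [14]. Write $z_p=\sum_i x_{pi}$. Then (1) says that $z_p\ge1$ whenever $F_p>0$, and that

$$d_p=F_p/\max(z_p,1),\qquad f_{pi}=d_px_{pi}. \tag{2}$$

Hence $x$ determines a feasible point. We call the convex hull of the feasible points the *path hull*. We write $Q_{P,\Delta}$ for the path hull with every $n_p=\Delta$ and $b=(1,0,\dots,0)$. In [14] the last node also has a positive supply. That only shifts the inflow of one node and affects none of our bounds.

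The *extension complexity* $\mathrm{xc}(Q)$ of a polytope $Q$ is the least number of inequalities in a linear system whose solution set projects onto $Q$. We write $Y\preceq Q$ if $Y$ is an affine image of a face of $Q$. In that case $\mathrm{xc}(Y)\le\mathrm{xc}(Q)$.

We obtain faces in stages. If an affine function is nonnegative at the feasible points of a face, then the points of that face where it vanishes form a face again.

We also use two classical results.

- **Yannakakis [16].** Any matrix of slacks of valid inequalities for $Q$, evaluated at points of $Q$, is a sum of at most $\mathrm{xc}(Q)+1$ nonnegative matrices of rank one.
- **Dirichlet.** For every real $\theta$ and integer $J\ge1$, there are integers $1\le j\le J$ and $h$ with $|j\theta-h|\le1/J$.

## 3 An extended formulation

The construction combines dynamic programming [13] with disjunctive programming [4].

**Theorem 1.** *Let $\Delta\ge2$. Suppose that every $n_p\le\Delta$ and that there are at most $s$ sources. Then the path hull has an extended formulation of size*

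$$O\!\left(\Delta^2P\,(2+P\log_2\Delta)^{s\,\pi(\Delta)}\right).$$

*For fixed $s$ and $\Delta$ and rational data, linear optimization over it takes polynomial time.*

*Proof.* Let $\Phi_p$ be the set of values taken by $F_p$. By (2),

$$F_p=\sum_{r\le p}b_r\prod_{l=r}^{p-1}\frac{x_{l1}}{\max(z_l,1)}.$$

Each product is $0$ or $1/N$, where $N\le\Delta^P$ has no prime factor above $\Delta$. Each prime occurs in $N$ with exponent at most $P\log_2\Delta$. Hence $|\Phi_p|\le(2+P\log_2\Delta)^{s\pi(\Delta)}$.

Form an acyclic graph on the states $(p,F)$ with $F\in\Phi_p$, together with a sink. The state $(p,F)$ has one outgoing edge $e$ for each pair of integers $(z_e,\zeta_e)$ such that

$$\zeta_e\in\{0,1\},\qquad 0\le z_e-\zeta_e\le n_p-1,\qquad z_e\ge1\ \text{ if }F>0.$$

Put $\delta_e=F/\max(z_e,1)$. The edge enters $(p+1,\,b_{p+1}+\zeta_e\delta_e)$, or the sink if $p=P$.

Let $\lambda\ge0$ be a unit flow from $(1,b_1)$ to the sink. For each edge $e$ leaving layer $p$, introduce variables $\mu_{e1},\dots,\mu_{en_p}$ with

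$$\mu_{e1}=\zeta_e\lambda_e,\qquad 0\le\mu_{ei}\le\lambda_e,\qquad \sum_i\mu_{ei}=z_e\lambda_e .$$

Summing over the edges that leave layer $p$, set

$$x_{pi}=\sum_e\mu_{ei},\qquad f_{pi}=\sum_e\delta_e\mu_{ei},\qquad d_p=\sum_e\delta_e\lambda_e .$$

Each state has at most $2\Delta$ outgoing edges, so the size is as claimed. Every feasible point of (1) arises from an integral solution of this system.

Conversely, take any solution. Decompose $\lambda$ into paths and choose a path at random according to its weight. For each edge $e$ on it, $\mu_e/\lambda_e$ is a convex combination of binary vectors with first entry $\zeta_e$ and with $z_e$ ones. Choose one of them at random according to that combination. This produces a random feasible point of (1) whose expectation is $(x,f,d)$. So the projection is exactly the path hull.

For fixed $s$ and $\Delta$, the graph can be built layer by layer in polynomial time. Optimization is then a linear program of polynomial size. □

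## 4 A lower bound for a single source

Fix $\Delta\ge3$ and write $\pi=\pi(\Delta)$. For $v\in\mathbb Z^\pi$, let $\rho(v)=2^{v_1}3^{v_2}5^{v_3}\cdots$, where the product runs over the primes up to $\Delta$. By unique factorization, $\rho$ is injective.

### 4.1 A product system

We first show that the faces of $Q_{P,\Delta}$ can express a multiplicative equation, provided that its factors are close to one.

**Proposition 1.** *Let $v^1,\dots,v^n\in\mathbb Z^\pi$ and $\rho_j=\rho(v^j)$. Suppose that $\sum_j|\ln\rho_j|\le1/10$. If $\tau>0$ and $P\ge\sum_j(2+\Delta\|v^j\|_1)$, then*

$$\mathrm{conv}\Big\{y\in\{0,1\}^n:\ \prod_j\rho_j^{y_j}=\tau\Big\}\preceq Q_{P,\Delta}.$$

*Proof.* **Step 1: one binary choice per node.** Assign to node $p$ a ratio $r_p$ equal to $k/(k+1)$ or $(k+1)/k$, for some $1\le k<\Delta$. Pass to the face where

$$x_{p1}=\dots=x_{pk}=1,\qquad x_{pi}=0\ \text{ for }i>k+1.$$

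The node now forwards a fraction $1/k$ or $1/(k+1)$ of its inflow. Let $u_p=x_{p,k+1}$ if $r_p<1$, and $u_p=1-x_{p,k+1}$ if $r_p>1$. In both cases the forwarded fraction is a positive constant times $r_p^{u_p}$. Thus suitable positive multiples $G_p$ of the coordinates $f_{p1}$ satisfy

$$G_0=1,\qquad G_p=G_{p-1}\,r_p^{u_p},$$

and all binary vectors $u$ occur.

**Step 2: one block per factor.** Write $\rho_j=N/N'$ in lowest terms. Every prime $q\le\Delta$ equals $\frac21\cdot\frac32\cdots\frac q{q-1}$. So $N$ is a product of admissible ratios above one, and $1/N'$ is a product of admissible ratios below one.

Block $j$ is a sequence of nodes whose ratios are, in order: $2$, the ratios for $N$, the ratios for $1/N'$, and $1/2$. It has at most $2+\Delta\|v^j\|_1$ nodes, and the product of its ratios is $\rho_j$. Its proper nonempty partial products rise from $2$ to $2N$ and then fall to $2\rho_j$. Each of them is therefore at least $2e^{-1/10}$.

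Place the $n$ blocks consecutively at the start of the path, and leave any remaining nodes unrestricted. Let $y_j$ be the variable $u_p$ of the first node of block $j$.

**Step 3: the nodes of a block act in unison.** We force $u_p=y_j$ throughout block $j$, one node at a time from left to right. Suppose that this has been done before node $p$, and that $p$ lies in block $j$ but is not its first node.

Let $M$ be the value of $G$ just before block $j$. Let $c$ be the product of the ratios of block $j$ that precede node $p$. On the current face,

$$M=\prod_{i<j}\rho_i^{y_i}\in[e^{-1/10},e^{1/10}],\qquad G_{p-1}=Mc^{y_j},\qquad G_p=Mc^{y_j}r_p^{u_p}.$$

Consider the function

$$\sigma=\frac{c}{c-1}\,(G_{p-1}-M)-\frac{G_p-G_{p-1}}{r_p-1}+\frac32\,(u_p-y_j). \tag{3}$$

It is affine in the original variables, since $M$ is either the constant $1$ or a multiple of one flow coordinate. At the feasible points of the current face it takes the following values.

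| $(y_j,u_p)$ | $(0,0)$ | $(1,1)$ | $(0,1)$ | $(1,0)$ |
|---|---|---|---|---|
| $\sigma$ | $0$ | $0$ | $3/2-M$ | $cM-3/2$ |

The last two values are positive, because $M\le e^{1/10}<3/2<2e^{-1/5}\le cM$. So $\sigma=0$ defines a smaller face, whose feasible points are exactly those with $u_p=y_j$. The two zeros in the table do not depend on $M$, so no earlier choice is lost.

**Step 4: the equation.** On the resulting face every $y\in\{0,1\}^n$ occurs, and the value of $G$ after the last block is $G^*=\prod_j\rho_j^{y_j}$. Put $\xi=G^*/\tau$. The affine function

$$\psi=\frac{G^*}{\tau}-1-\sum_jy_j\ln\rho_j+\ln\tau \tag{4}$$

equals $\xi-1-\ln\xi$ at the feasible points of this face. It is nonnegative, and it vanishes exactly when $\xi=1$. Projecting the face $\psi=0$ onto $y$ gives the result. □

### 4.2 A system of linear equations

Keeping the factors close to one imposes one approximate linear condition on the exponent vectors. The remaining $\pi-1$ dimensions are available for encoding equations.

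**Proposition 2.** *Let $A$ be an $m\times n$ integer matrix whose entries have absolute value at most $U\ge1$. Suppose that*

$$Y=\Big\{y\in\{0,1\}^n:\ Ay=t,\ \sum_jy_j=K\Big\}$$

*is nonempty. Let $R_1,\dots,R_m$ be integers such that $|(Ay-t)_i|\le R_i$ for every binary $y$ with $\sum_jy_j=K$. Put $V=\prod_i(2R_i+1)$. Then $\mathrm{conv}(Y)\preceq Q_{P,\Delta}$ whenever*

$$P\ge C\,n^4U^2V^{1/(\pi-1)},$$

*where $C$ depends only on $m$ and $\Delta$.*

*Proof.* Let $\Lambda=\ln\rho(1,\dots,1)>1$, and set

$$\eta=\frac1{20mnU},\qquad H=\Big\lceil(3\Lambda V/\eta)^{1/(\pi-1)}\Big\rceil .$$

For $v\in\{0,\dots,H\}^\pi$, the number $\ln\rho(v)$ lies in $[0,H\Lambda]$. This range is covered by at most $2H\Lambda/\eta$ intervals of length $\eta$. One of them therefore receives at least $\eta H^{\pi-1}/(2\Lambda)>V$ vectors. Subtracting one of these vectors from each of them shows that

$$W=\{w\in\mathbb Z^\pi:\ \|w\|_\infty\le H,\ |\ln\rho(w)|\le\eta\}$$

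has more than $V$ elements.

Choose $w^1,\dots,w^m\in W$ in turn. When choosing $w^i$, avoid every solution $w$ of $c_iw=-\sum_{l<i}c_lw^l$ with integers $|c_l|\le R_l$ for $l\le i$ and $c_i\ne0$. This excludes at most $V$ vectors, so a choice exists. Considering the last nonzero coefficient, we obtain

$$\sum_ic_iw^i=0,\quad c\in\mathbb Z^m,\quad |c_i|\le R_i\ \text{ for all }i\qquad\Longrightarrow\qquad c=0. \tag{5}$$

One more vector will enforce the cardinality constraint. Let $H_1=mnUH$. Apply Dirichlet's theorem with $\theta=(H_1+1)\log_23$ and $J=20n$ to obtain $j_0$ and $h$. Put

$$w^0=(-h,\ j_0(H_1+1),\ 0,\dots,0).$$

Then $|\ln\rho(w^0)|\le1/(20n)$ and $\|w^0\|_1=O(nH_1)$, and the second entry of $w^0$ exceeds $H_1$.

Define $v^j=w^0+\sum_iA_{ij}w^i$. Then

$$|\ln\rho(v^j)|\le\frac1{20n}+mU\eta=\frac1{10n}.$$

Fix $\bar y\in Y$ and let $\tau=\prod_j\rho(v^j)^{\bar y_j}$. Since $\rho$ is injective, a binary $y$ satisfies $\prod_j\rho(v^j)^{y_j}=\tau$ if and only if

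$$\Big(\sum_jy_j-K\Big)w^0+\sum_i(Ay-t)_i\,w^i=0. \tag{6}$$

Every $y\in Y$ satisfies (6). Conversely, suppose that (6) holds. Since $Ay-t=A(y-\bar y)$, every entry of the second term has absolute value at most $H_1$. The second coordinate of (6) thus forces $\sum_jy_j=K$. Now (5) gives $Ay=t$, so $y\in Y$.

Proposition 1 applies as soon as $P\ge\sum_j(2+\Delta\|v^j\|_1)$. This sum is $O(n^2H_1)=O(n^3UH)$, and $H=O(nUV^{1/(\pi-1)})$. □

### 4.3 The size of the hull

We need a system whose extension complexity is nearly $V$, while $n$ and $U$ are small powers of $V$. The next proposition is a tool assembled from known ideas. Behrend's spheres [5] check the consistency of many copies of a variable with few equations, as in Abboud et al. [1]. A Frankl–Wilson argument [8] limits the rank-one parts of a slack matrix, a method used by Kwan, Sauermann and Zhao [12].

**Proposition 3.** *Fix a prime $q\ge5$. For every integer $L\ge2$ there is a system as in Proposition 2, with $m$ depending only on $q$, such that*

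$$n=O(L^{2q^2}),\qquad U=O(L),\qquad V=O(L^{q^3}),\qquad \mathrm{xc}(\mathrm{conv}(Y))+1=\Omega(L^{q^3-3q^2}).$$

*The implied constants depend only on $q$.*

*Proof.* See Appendix. □

We can now prove the main result.

**Theorem 2.** *Fix $\Delta\ge3$. There is a constant $C_\Delta$ such that, for every $\varepsilon>0$ and all sufficiently large $P$,*

$$P^{\pi(\Delta)-1-\varepsilon}\ \le\ \mathrm{xc}(Q_{P,\Delta})\ \le\ C_\Delta\,P^{\pi(\Delta)+1}.$$

*Proof.* The upper bound is Theorem 1 with $s=1$.

For the lower bound, fix a prime $q\ge5$ and put $E=q^3/(\pi-1)+8q^2+2$. By Proposition 2, the system of Proposition 3 satisfies $\mathrm{conv}(Y)\preceq Q_{P,\Delta}$ whenever $P\ge C'L^E$, where $C'$ depends only on $q$ and $\Delta$. For large $P$, take $L=\lfloor(P/C')^{1/E}\rfloor$. Then

$$\mathrm{xc}(Q_{P,\Delta})=\Omega\big(P^{(q^3-3q^2)/E}\big).$$

The exponent tends to $\pi-1$ as $q\to\infty$. Choose $q$ so that it exceeds $\pi-1-\varepsilon$. □

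## 5 Systems with many sources or many arcs

Theorem 1 bounds both the out-degree and the number of sources. By Theorem 2, no single polynomial in $P$ and $\Delta$ bounds $\mathrm{xc}(Q_{P,\Delta})$, so the first restriction is needed. We now show that the second is needed too, even for out-degree two. The last step of the proof writes a square as a half-product, in the manner of Badics and Boros [3].

**Proposition 4.** *Let $a_1,\dots,a_n$ be nonnegative integers, not all zero. There is a path hull $Q$ with $2n$ nodes of out-degree two such that, for every integer $T$,*

$$\mathrm{conv}\Big\{y\in\{0,1\}^n:\ \sum_ja_jy_j=T\Big\}\preceq Q.$$

*Proof.* Let $\alpha=\sum_ja_j$. Set $b_1=4\alpha$ and $b_{2j}=a_j/2^{j-1}$, and let the other supplies be zero. Pass to the face where every $x_{p1}=1$. Write

$$y_j=x_{2j-1,2},\qquad y'_j=x_{2j,2},\qquad N_0=4\alpha,\qquad N_j=2^jf_{2j,1}.$$

By (2),

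$$N_j=2^{1-y_j'}\big(2^{-y_j}N_{j-1}+a_j\big).$$

When $y_j+y_j'=1$, this reads $N_j=N_{j-1}+a_j(1+y_j)$.

We force $y_j+y_j'=1$ for $j=1,\dots,n$ in turn. Suppose that this has been done for all smaller indices, so that $4\alpha\le N_{j-1}\le6\alpha$. Consider the affine function

$$N_j-N_{j-1}-a_j(2-y_j')+\tfrac72\alpha\,(y_j+y_j'-1).$$

It vanishes when $y_j+y'_j=1$. It equals $N_{j-1}-\frac72\alpha>0$ when both variables are $0$, and $\frac72\alpha-\frac12N_{j-1}>0$ when both are $1$. So it defines the required face.

On the resulting face every binary $y$ occurs, and $2^jf_{2j-1,2}=y_jN_{j-1}$. Therefore

$$y_j\sum_{i<j}a_iy_i=2^jf_{2j-1,2}-\Big(4\alpha+\sum_{i<j}a_i\Big)y_j .$$

It follows that

$$\Big(\sum_ja_jy_j-T\Big)^2=T^2+\sum_j(a_j^2-2Ta_j)y_j+2\sum_ja_j\,y_j\sum_{i<j}a_iy_i$$

agrees with an affine function at the feasible points of this face. Its zeros define a face that projects onto the stated polytope. □

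**Theorem 3.** *For infinitely many $P$, some path hull with $P$ nodes of out-degree two has extension complexity $2^{\Omega(P/\log P)}$.*

*Proof.* Göös, Jain and Watson [10] give graphs of bounded degree on $\nu$ vertices whose stable set polytopes have extension complexity $2^{\Omega(\nu/\log\nu)}$. We use the standard encoding by subset sum (see [2, 15]).

Number the edges $1,2,\dots$. Give edge $e$ an item of size $4^e$, and give each vertex an item of size $\sum4^e$, summed over its incident edges. Let $T=\sum_e4^e$. No carries occur in base four, so the solutions project exactly onto the stable sets. There are $O(\nu)$ items, and Proposition 4 applies. □

The reduction has linear size, so any improvement of [10] for bounded degree carries over. The recent preprint [17, Appendix B.5] reports a linear exponent through the same encoding. Such a bound gives $2^{\Omega(P)}$ here, which is optimal because there are at most $4^P$ feasible points. We do not rely on it.

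The same faces determine the complexity of optimization.

**Theorem 4.** *With data encoded in binary, linear optimization is NP-hard over each of the following families:*

1. *path hulls of out-degree two with integer supplies;*
2. *the single source hulls $Q_{P,\Delta}$, with $P$ and $\Delta$ both part of the input.*

*Proof.* See Appendix. □

## 6 Conclusions

The equal-split constraints along a path have an exact linear description of polynomial size when the out-degree and the number of sources are bounded, and neither bound can be dropped. For one source and fixed $\Delta\ge3$, the exponent lies between $\pi(\Delta)-1$ and $\pi(\Delta)+1$. The cost is thus governed by the arithmetic of the possible split sizes. Indeed, if routers may split only into powers of two, the proof of Theorem 1 gives a single source formulation of size $O(\Delta^2P^2\log\Delta)$.

Our lower bounds are asymptotic and concern exact descriptions. They do not rule out small relaxations that work well in practice, and we report no computations. The exact exponent in Theorem 2 remains open, as does the optimal dependence on the number of sources in Theorem 1.

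## Appendix

### Proof of Proposition 3

**The system.** The squared Euclidean norm takes at most $qL^2$ values on $\{0,\dots,L-1\}^q$. Hence some subset $B$ of this grid lies on a sphere and satisfies

$$L^{q-2}/q\le|B|\le L^q.$$

Let $k=q^2$ and $D=\binom{k-1}{2q-1}$. We use two kinds of groups of binary variables.

- For each $I\subseteq\{1,\dots,k\}$ with $|I|=2q$, one group consists of the variables $y_{I,\gamma}$ for $\gamma\in B^I$.
- For each $i\in\{1,\dots,k\}$, one group consists of the variables $y_{i,\beta}$ for $\beta\in B$.

There are $K=\binom k{2q}+k$ groups and $n=O(L^{2q^2})$ variables.

The system $Ay=t$ requires the variables in each group to sum to one. It also contains, for each $i$, the $q$ scalar equations

$$\sum_{I\ni i}\ \sum_{\gamma\in B^I}\gamma_i\,y_{I,\gamma}=D\sum_{\beta\in B}\beta\,y_{i,\beta}. \tag{7}$$

Thus $m=K+kq$, and every solution has exactly $K$ ones. We may take $U=DL$. We may take the bound $R_i$ to be $K$ for the group equations and $KDL$ for the $kq=q^3$ equations (7). This gives $V=O(L^{q^3})$.

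A solution selects one element from each group. Equation (7) says that the element $\beta$ selected for $i$ is the average of the $D$ points $\gamma_i$ selected by the sets $I\ni i$. All these points lie on one sphere, so by strict convexity they all equal $\beta$. Therefore

$$Y=\{y(\omega):\omega\in B^k\},$$

where $y(\omega)$ selects $\omega_i$ for each $i$ and the restriction $\omega_I$ for each $I$.

**A slack matrix.** Let $\mathrm{dist}(\omega,\omega')$ be the number of indices $i$ with $\omega_i\ne\omega'_i$. Define

$$S(\omega,\omega')=\prod_{j=1}^{q}\big(\mathrm{dist}(\omega,\omega')-jq\big)^2.$$

For fixed $\omega'$, this is a polynomial of degree $2q$ in the indicators of the events $\omega_i\neq\omega_i'$. So it is a sum of functions that each depend on at most $2q$ coordinates of $\omega$. It is therefore a linear function of $y(\omega)$, and it is nonnegative on $Y$. Hence $S$ is a matrix of slacks of valid inequalities for $\mathrm{conv}(Y)$.

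Its diagonal is positive. It vanishes whenever $\mathrm{dist}(\omega,\omega')$ is a positive multiple of $q$, since the distance is at most $q^2$.

**The bound.** By Yannakakis' theorem, $S$ is a sum of at most $\mathrm{xc}(\mathrm{conv}(Y))+1$ nonnegative matrices of rank one. Take one of them, and let $Z\subseteq B^k$ be the set where its diagonal is positive. That matrix is positive on all of $Z\times Z$, and hence so is $S$. So no two distinct elements of $Z$ are at a distance divisible by $q$.

By Fermat's little theorem, the matrix

$$\big(1-\mathrm{dist}(\omega,\omega')^{q-1}\big)_{\omega,\omega'\in Z}$$

is the identity over $\mathbb F_q$. Each of its columns is a sum of functions that depend on at most $q-1$ coordinates of $\omega$. These functions span a space of dimension at most $\binom k{q-1}|B|^{q-1}$, so

$$|Z|\le\binom k{q-1}|B|^{q-1}.$$

The sets $Z$ cover $B^k$, because the diagonal of $S$ is positive. Consequently

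$$\mathrm{xc}(\mathrm{conv}(Y))+1\ \ge\ \frac{|B|^{k-q+1}}{\binom k{q-1}}=\Omega\big(L^{(q-2)(q^2-q+1)}\big).$$

Finally, $(q-2)(q^2-q+1)\ge q^3-3q^2$. □

### Proof of Theorem 4

**Combining the stages.** Let $\sigma_1,\dots,\sigma_N$ be affine functions, each nonnegative at the feasible points where all the earlier ones vanish. Suppose that every nonzero value that they take at a feasible point has absolute value in $[1/\Gamma,\Gamma]$, where $\Gamma\ge1$. Put

$$\bar\sigma=\sum_{i=1}^N(4\Gamma^2)^{N-i}\sigma_i .$$

This function vanishes where all the $\sigma_i$ do. At any other feasible point, the first nonzero $\sigma_i$ is positive, and so

$$\bar\sigma\ \ge\ \frac1\Gamma-\Gamma\sum_{l\ge1}(4\Gamma^2)^{-l}\ \ge\ \frac1{2\Gamma}.$$

With integer supplies and out-degree at most $\Delta$, the coordinates of feasible points are multiples of $(\Delta!)^{-P}$, bounded by $\max(1,\sum_pb_p)$. So if there are polynomially many $\sigma_i$, with rational coefficients of polynomial length, then a suitable $\Gamma$ and the function $\bar\sigma$ can be computed in polynomial time.

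**Out-degree two.** Given an instance of subset sum [9], use the path of Proposition 4. Multiply all supplies by $2^{n-1}$, which makes them integers and merely scales the flows. Combine all the stages of that proof, including those that fix $x_{p1}=1$. The minimum of $\bar\sigma$ is zero if and only if the instance has a solution.

**One source.** We reduce from exact cover [9], with sets $S_1,\dots,S_n\subseteq\{1,\dots,m\}$. Let $q_1<\dots<q_m$ be the first $m$ odd primes, and put $\Delta=q_m$ and $J=10mn$.

By Dirichlet's theorem, there are numbers $\theta_i=q_i^{j_i}2^{-h_i}$ with $1\le j_i\le J$ and

$$\max(\theta_i,1/\theta_i)\le2^{1/J}\le1+1/J.$$

Numbers of this form that satisfy the rational bound $1+1/J$ can be found by enumeration in polynomial time. Put

$$\rho_j=\prod_{i\in S_j}\theta_i,\qquad \tau=\prod_{i=1}^m\theta_i.$$

Then $\sum_j|\ln\rho_j|\le1/10$ and $|\ln\tau|\le1/10$. Comparing the exponents of the primes $q_i$ shows that $\prod_j\rho_j^{y_j}=\tau$ if and only if $y$ is an exact cover.

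Apply the construction of Proposition 1, for which $P$ and $\Delta$ are polynomially bounded. Let $\bar\sigma$ combine the stages in Steps 1 and 3 of its proof. It remains to handle the logarithms in (4).

On the face $\bar\sigma=0$, the number $\xi$ lies in $[1/2,2]$ and is a multiple of a known rational $\delta>0$ of polynomial length, with $1/\delta$ an integer. Hence either $\xi=1$ and $\psi=0$, or

$$\psi\ge(\xi-1)^2/8\ge\delta^2/8.$$

Replace the logarithms in (4) by rationals of polynomial length, so that the resulting function $\tilde\psi$ is within $\delta^2/32$ of $\psi$ at every feasible point. Choose $\kappa$ of polynomial length so that $\kappa/(2\Gamma)\ge1+|\tilde\psi|$ at every feasible point.

The minimum of $\kappa\bar\sigma+\tilde\psi$ over $Q_{P,\Delta}$ is then at most $\delta^2/32$ if an exact cover exists, and at least $3\delta^2/32$ otherwise. □
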